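# False Minima with Exponentially Many Terms in Fitting a High-Order Rank-2 Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fit by a sum of separable tensors gets stuck, a common remedy is to allow more terms. We show that for rank-2 targets of large order \(d\), false minima still occur with exponentially many terms. Every real rank-2 tensor whose angles and weight ratio are at least \(\exp(-2^{d/4000})\) has non-global local minima with \(r\) terms, for a value of \(r\) of order \(2^d/d\). No descent path leads from these minima to an exact fit, and alternating least squares is trapped on an open set. Their error is positive but small. For orthogonal targets with a fixed weight ratio we also construct minima with positive definite Hessian and relative error tending to 1. When \(d+1\) is a power of two, both constructions use \((1+o(1))2^d/(d+1)\) terms, which is asymptotically the rank of a generic \(2\times\cdots\times2\) tensor.

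**Key words.** Canonical Tensor Format, Alternating Least Squares (ALS), excess rank, local minima, Hamming codes

**AMS subject classifications.** 15A69, 37N30, 65K10

## 1. Introduction

Given a real tensor \(T\in(\mathbb R^2)^{\otimes d}\) with \(d>2\), we seek separable tensors \(X_1,\dots,X_r\) that minimize

\[
E(X_1,\dots,X_r)=\|T-G\|^2,\qquad G=\sum_{l=1}^r X_l. \tag{1}
\]

Algorithms for (1), such as Alternating Least Squares (ALS), often stall (e.g. [12, 13]). To find out why, Gong, Mohlenkamp, and Young [10] proposed studying the landscape of \(E\) for the rank-2 targets

\[
T=\Big(1+2z\prod_{i=1}^d\cos\phi_i+z^2\Big)^{-1/2}\left(\bigotimes_{i=1}^d\begin{bmatrix}1\\0\end{bmatrix}+z\bigotimes_{i=1}^d\begin{bmatrix}\cos\phi_i\\ \sin\phi_i\end{bmatrix}\right), \tag{2}
\]

where \(|z|\le1\) and \(\phi_i\in[0,\pi/2]\). Up to scaling and orthogonal changes of basis, these are all the real tensors of rank at most two. They analyzed \(r=1\), and named the cases of correct rank and excess rank as the next steps.

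Here we ask how large \(r\) must be before the landscape for (2) is guaranteed to be free of traps. A *trap* is a compact, isolated piece of a sublevel set that contains no exact fit. Since \(T\) has only two terms, one might expect a few extra terms to suffice.

Other formats encourage this expectation. Matrix factorization has no false minima [2], and neither does a regularized Tucker problem with an exactly representable target [8]. For tree tensor networks with such a target, every non-optimal point has a non-increasing path to lower error [9].

For the canonical format, the closest results concern the symmetric problem. There are no spurious valleys once \(r\) reaches the dimension of the ambient space [15]. Below the generic rank they exist for a suitably chosen convex loss [1]. Wang, Wu, Lee, Ma, and Ge [16] found false minima with arbitrarily many terms for particular low-rank targets. In their example all the terms coincide and, as they note, one can escape along a path of constant error. We know of no earlier construction of traps with an unbounded number of terms for targets of fixed rank.

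In section 2 we define traps and bound the number of terms they can have.

- A separable target has no traps, and no target has traps when \(r\ge2^{d-1}\).
- Call a point *regular* if the tangent spaces at its terms are independent. Regular false minima require \(r<2^d/(d+1)\). Rounded up, this number is the complex generic rank for \(d\ge5\) [5].
- We construct a binary code with \(r_d\) words, where \(2^d/(2d+6)\le r_d\le2^d/(d+1)\). The upper bound is attained when \(d+1\) is a power of two.

In section 3 we take all \(\phi_i=\pi/2\) and fix \(z\neq0\).

- For large \(d\) we find a regular minimum with \((1+o(1))r_d\) terms, positive definite Hessian, and \(E\ge1-5\exp(-d^{3/4})\) (Theorem 7). It is barely better than \(G=0\).

In section 4 we treat general targets.

- For large \(d\) there is a single \(r=(1+o(1))r_d\) at which **every** target (2) with \(|z|,\phi_1,\dots,\phi_d\ge\exp(-2^{d/4000})\) has a trap (Theorem 12).

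Several ingredients are known. Catalisano, Geramita, and Gimigliano [4] used Hamming codes to obtain independent tangent spaces, and coordinate tensors that differ in several directions give stationary points in [14]. Minimizing a norm over a group of scalings is the idea of Kempf and Ness [11]. Repeated squaring is a standard way to make very small numbers from few equations.

We draw three conclusions.

1. Excess rank gives no guarantee until it is exponential in \(d\). For each target covered by Theorem 12, the largest \(r\) with a trap lies between \((1-o(1))2^{d-1}/d\) and \(2^{d-1}\). For orthogonal targets with fixed \(z\ne0\) and \(d+1\) a power of two, the largest \(r\) with a regular false minimum is \((1-o(1))2^d/(d+1)\).
2. The traps come from cancellation among the terms of \(G\), and do not need small angles in \(T\). The terms hold one another in place, so none is free to fit the residual.
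3. These are existence results at particular large values of \(r\). They do not settle \(r=2\) or \(r=3\), and they do not estimate the chance that a random start is trapped. For general angles, the error at our minima is exponentially small in \(d\) or smaller.

## 2. Analysis Framework

In subsection 2.1 we define traps and prove the upper bounds. In subsection 2.2 we view tensors as functions on a cube. In subsection 2.3 we construct the code used in both later sections.

### 2.1. Traps

Let \(\mathcal S\) be the manifold of nonzero separable tensors, which has dimension \(d+1\). We regard \(E\) and \(G\) as functions of \(\theta=(X_1,\dots,X_r)\in\mathcal S^r\), and set \(\|\theta\|^2=\sum_l\|X_l\|^2\). This removes the scaling ambiguity among the factors of a term. The regular points are those with finite condition number in the sense of [3].

A *trap* is a compact set \(\mathcal K=O\cap\{E\le\alpha\}\), where \(O\subset\mathcal S^r\) is open and \(0<\min_{\mathcal K}E<\alpha\). The minimizers of \(E\) on \(\mathcal K\) are local minima. For the target (2) and \(r\ge2\) they are *false*, meaning non-global, because \(E=0\) is attainable. Every strict local minimum with \(E>0\) lies in a trap.

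**Lemma 1.** *Let \(\mathcal K\) be a trap.*

*(a) A continuous path that starts in \(\mathcal K\) and does not increase \(E\) stays in \(\mathcal K\).*

*(b) At a minimizer in \(\mathcal K\), for each direction \(i\), the \(r\) tensors obtained by deleting factor \(i\) from the terms are linearly independent.*

*(c) There is a nonempty open subset of \(\mathcal K\) that ALS never leaves.*

*Proof.* The set \(\mathcal K\) is open and closed in \(\{E\le\alpha\}\), which gives (a).

For (b), write \(X_l=y_l\otimes Y_l\), with \(y_l\) the factor in direction \(i\). Suppose \(\sum_l c_lY_l=0\) with \(c\ne0\), and choose \(y\) not parallel to any \(y_l\). The terms \((y_l+sc_ly)\otimes Y_l\), \(s\in\mathbb R\), form an unbounded path in \(\mathcal S^r\) with constant sum. This contradicts (a).

By (b), an ALS sweep is well defined and continuous near the compact set of minimizers, and it fixes each minimizer. It therefore maps a neighborhood of that set into \(O\). For \(\beta\) slightly above \(\min_{\mathcal K}E\), the open set \(O\cap\{E<\beta\}\) lies in this neighborhood. It is invariant because ALS does not increase \(E\). ∎

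**Lemma 2.** *There is no trap if \(T\) is separable or if \(r\ge2^{d-1}\). There is no regular stationary point with \(E>0\) if \(r\ge2^d/(d+1)\).*

*Proof.* At a minimizer in a trap, the factors in direction \(i\) are the unique solution of a linear least-squares problem, by Lemma 1(b). If \(r\ge2^{d-1}\), the \(Y_l\) form a basis, so the fit is exact. If \(T\) is separable, projecting these factors onto the corresponding factor of \(T\) does not increase the error, so they are already parallel to it. Then all terms are multiples of \(T\), and again the fit is exact.

At a regular stationary point, \(T-G\) is orthogonal to a space of dimension \(r(d+1)\). This gives the last claim. ∎

False minima remain false minima if the factors may range over spaces larger than \(\mathbb R^2\), since projecting them back to \(\mathbb R^2\) does not increase the error.

### 2.2. Tensors as Functions on the Cube

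We identify tensors with functions on \(\{0,1\}^d\), whose elements we call *words* and add modulo 2. The constant words are \(\mathbf 0\) and \(\mathbf 1\), the unit words are \(e_1,\dots,e_d\), and \(e_0=\mathbf 0\). We write \(|x|\) for the number of ones in \(x\), and set \(\sigma_i(x)=(-1)^{x_i}\). The indicator of a word \(t\) is \(\delta_t\), and that of a set \(P\) is \(1_P\). The *ball* around \(t\) is \(\{t+e_j:0\le j\le d\}\). A function is *affine* if it is a real linear combination of \(1,x_1,\dots,x_d\).

We use two kinds of terms.

- A *spread term* \(X\) has no zero entries. The nearby separable tensors are \(Xe^{v}\) with \(v\) affine, and the tangent vectors are \(Xv\).
- A *point term* is a nonzero multiple of some \(\delta_t\). Its tangent space consists of all functions supported on the ball around \(t\).

**Lemma 3.** *If \(X,X^0\in\mathcal S\) and \(\|X-X^0\|\le\|X^0\|/2\), then the component of \(X-X^0\) normal to \(\mathcal S\) at \(X^0\) has norm at most \(2\|X-X^0\|^2/\|X^0\|\).*

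*Proof.* After rotating and scaling, \(X^0=\delta_{\mathbf 0}\) and \(X=a\bigotimes_i(1,b_i)\). Then \(a\ge1/2\) and \(a\|b\|\le\|X-X^0\|\), so \(\|b\|\le1\). The squared norm of the normal component is
\[
a^2\Big(\prod_i(1+b_i^2)-1-\|b\|^2\Big)\le a^2\|b\|^4\le4\|X-X^0\|^4. \qquad ∎
\]

### 2.3. A Code

**Lemma 4.** *For large \(d\) there is an \(m\) with \(d+1\le2^m\le2d+6\), and with \(2^m=d+1\) if \(d+1\) is a power of two, for which the following holds. There are distinct nonzero \(h_1,\dots,h_d\in\mathbb F_2^m\) with sum zero. Among them are \(m\lfloor\sqrt d\rfloor\) disjoint pairs, and each unit vector of \(\mathbb F_2^m\) is the sum of the two members of \(\lfloor\sqrt d\rfloor\) of these pairs.*

*Proof.* Take the least \(m\) for which \(n=2^m-1-d\) is zero or at least 3. Then \(2^m\le2d+6\) and \(n\le2^{m-1}+2\). Write \(n=n_0+4q\) with \(n_0\in\{0,3,5,6\}\) and \(q\ge0\). We discard \(n\) nonzero vectors with sum zero.

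If \(n_0>0\), first discard \(n_0-1\) unit vectors and their sum. Next choose the required pairs greedily from the other nonzero vectors, which uses \(o(d)\) of them. Finally, discard \(q\) cosets of a fixed two-dimensional subspace that avoid zero and all vectors chosen so far. There are \(2^{m-2}-o(d)\ge q\) such cosets, and each has sum zero. The \(d\) nonzero vectors that were not discarded are the \(h_i\). ∎

Set \(h_0=0\), \(Hx=\sum_ix_ih_i\), \(D=\ker H\), and \(r_d=|D|=2^{d-m}\). The code \(D\) contains \(\mathbf 0\) and \(\mathbf 1\), and the balls around its words are disjoint. A word \(x\) lies in one of these balls exactly when \(Hx\in\{h_0,\dots,h_d\}\).

For \(\eta\in\mathbb F_2^m\), the function \(\chi_\eta(x)=(-1)^{\eta\cdot Hx}\) is separable. If \(\eta\neq0\), it is a product of at least \(\lfloor\sqrt d\rfloor\) of the \(\sigma_i\). All our cancellations come from the identity

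\[
2^{-m}\sum_\eta\chi_\eta=\sum_{t\in D}\delta_t. \tag{3}
\]

To perturb its left side, we associate to affine functions \(v_\eta\) the affine functions

\[
V^\xi=2^{-m}\sum_\eta(-1)^{\eta\cdot\xi}v_\eta,\qquad \xi\in\mathbb F_2^m. \tag{4}
\]

This change of variables is invertible, and

\[
2^{-m}\sum_\eta\chi_\eta(x)v_\eta(x)=V^{Hx}(x),\qquad 2^{-m}\sum_\eta v_\eta^2=\sum_\xi(V^\xi)^2. \tag{5}
\]

## 3. Analysis with Orthogonal \(T\)

In this section all \(\phi_i=\pi/2\), \(z\ne0\) is fixed, and \(d\) is large. After a reflection and a rescaling, \(T=\delta_{\mathbf 0}+z\delta_{\mathbf 1}\) with \(0<z\le1\). We multiply (3) by a separable weight, subtract one side from the other, and omit the point terms in a small set \(P\). In subsection 3.1 we choose the weight and \(P\). In subsection 3.2 we bound the quadratic forms that will make up the Hessian. In subsection 3.3 we locate the minimum.

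A quantity is *negligible* if it is \(O(d^{-k})\) for every \(k\). The norm of an affine function is the Euclidean norm of its coefficients in the basis \(1,\sigma_1,\dots,\sigma_d\).

### 3.1. The Weight and the Omitted Words

Let \(\Lambda(x)=\prod_i\lambda_i^{x_i}\) with \(\lambda_i=4^{(-1)^i}\lambda\), where \(\lambda=1+O(1/d)\) is chosen so that \(\Lambda(\mathbf 1)=1/z\). Then \(\Lambda T=2\nu\), where \(\nu\) is the uniform probability measure on \(\{\mathbf 0,\mathbf 1\}\).

Let \(\mu_*\) be the average of two product measures, one with all \(\mathbb E\sigma_i=\sqrt3/2\) and one with all \(\mathbb E\sigma_i=-\sqrt3/2\). Its odd moments vanish, and \(\mathbb E_{\mu_*}\sigma_i\sigma_j=3/4\) for \(i\ne j\).

Suppose \(\pi\) is a product measure with all \(|\mathbb E_\pi\sigma_i|\le0.9\), and \(F\) is a monomial of degree at most three in the \(\sigma_i\). Expanding the indicator of \(\{Hx=\xi\}\) in the \(\chi_\eta\) gives

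\[
\big|2^m\,\mathbb E_\pi[F1_{\{Hx=\xi\}}]-\mathbb E_\pi F\big|\le2^m(0.9)^{\lfloor\sqrt d\rfloor-3}, \tag{6}
\]

which is negligible.

**Lemma 5.** *There is a set \(P\subset D\) containing \(\mathbf 0\) and \(\mathbf 1\) such that \(|P|\le\exp(2d^{3/4})\) and*
\[
Z:=\sum_{t\in P}\Lambda(t)^2=(1+o(1))\exp(d^{3/4}).
\]
*Moreover, the moments of degree at most three of \(\mu=\Lambda^21_P/Z\) differ negligibly from those of \(\mu_*\).*

*Proof.* Let \(n=\exp(d^{3/4})\) and \(U=\{x:|\log\Lambda(x)|\le d^{2/3}\}\). Under both product measures in \(\mu_*\), the function \(\log\Lambda\) has bounded mean. By Hoeffding's inequality, the complement of \(U\) has negligible \(\mu_*\)-measure.

Put each \(t\in D\cap U\) into \(P\) independently with probability \(n2^m\mu_*(t)/\Lambda(t)^2\). This is at most one because \(\mu_*(t)\le(0.94)^d\). For a monomial \(F\) as in (6), the mean of \(n^{-1}\sum_{t\in P}\Lambda(t)^2F(t)\) differs negligibly from \(\mathbb E_{\mu_*}F\). Its variance is at most \(2^m\exp(2d^{2/3})/n\), which is also negligible. By Chebyshev's inequality, one choice of \(P\) has negligible error for all \(O(d^3)\) monomials, including \(F=1\).

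Adding \(\mathbf 0\) and \(\mathbf 1\) changes these averages negligibly. Since \(P\subset U\), we have \(|P|\le Z\exp(2d^{2/3})\). ∎

### 3.2. Two Quadratic Forms

For affine \(v\) and \(1\le j\le d\), define

\[
\begin{aligned}
Q_0(v)&=2\,\mathbb E_\mu v^2-\mathbb E_\nu v^2,\\
Q_j(v)&=\mathbb E_\mu\big[\lambda_j^{2\sigma_j(x)}v(x+e_j)^2\big]+\mathbb E_\mu v^2-\mathbb E_\nu v^2.
\end{aligned}
\]

**Lemma 6.** *There is an absolute \(c>0\) such that, for large \(d\), \(Q_j(v)\ge c\|v\|^2\) for \(0\le j\le d\).*

*Proof.* The forms involve only moments of degree at most three, so by Lemma 5 we may replace \(\mu\) by \(\mu_*\). If \(v=\alpha+\sum_ig_i\sigma_i\) and \(s=\sum_ig_i\), then
\[
Q_0(v)=\alpha^2+\tfrac12s^2+\tfrac12\|g\|^2.
\]

For \(j\ge1\), write instead \(v=\alpha+\beta\sigma_j+\sum_{i\ne j}g_i\sigma_i\), with \(s=\sum_{i\ne j}g_i\), and put \(y=\beta-3s/4\). We have \(\lambda_j^{2\sigma_j}=\kappa+\kappa'\sigma_j\), where \(\kappa^2-\kappa'^2=1\) and \(\kappa=(\lambda_j^2+\lambda_j^{-2})/2\in[7,9]\). The shift by \(e_j\) changes the sign of \(\beta\). Expanding gives

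\[
\begin{aligned}
\mathbb E_{\mu_*}\big[\lambda_j^{2\sigma_j}v(x+e_j)^2\big]&=\kappa\Big(\alpha^2+y^2+\tfrac3{16}s^2+\tfrac14\|g\|^2\Big)-2\kappa'\alpha y,\\
\mathbb E_{\mu_*}v^2-\mathbb E_\nu v^2&=\tfrac14\|g\|^2-\tfrac12ys-\tfrac58s^2.
\end{aligned}
\]

Adding these and completing squares yields

\[
Q_j(v)=\kappa\Big(\alpha-\frac{\kappa'}{\kappa}y\Big)^2+\frac1\kappa\Big(y-\frac\kappa4s\Big)^2+\frac{\kappa-5}8s^2+\frac{\kappa+1}4\|g\|^2. \tag{7}
\]

This controls \(g\), \(s\), \(y\), and \(\alpha\), and hence also \(\beta\). ∎

The weight \(\Lambda\) is essential here. With \(\lambda_j=1\) we would have \(\kappa=1\), and (7) would be indefinite.

### 3.3. A Hyperbolic False Minimum

**Theorem 7.** *Fix \(0<|z|\le1\), and let \(T\) be given by (2) with all \(\phi_i=\pi/2\). For every sufficiently large \(d\), there is an \(r\) with \(|r-r_d|\le\exp(2d^{3/4})\) such that \(E\) has a regular local minimum on \(\mathcal S^r\) with positive definite Hessian and*
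\[
E\ge1-5\exp(-d^{3/4}).
\]

*Proof.* We use the unnormalized \(T\) until the last step.

We first correct the weight. For affine \(u\), the function \(\mathbb E_\mu e^{2u}-2\mathbb E_\nu e^u\) has negligible gradient and Hessian \(2Q_0\) at \(u=0\). On \(\|u\|\le d^{-3}\) its Hessian changes by \(o(1)\), so it is uniformly strongly convex there. It therefore has a stationary point \(u\) of negligible norm. Set \(w=2/Z\) and \(\Gamma=w\Lambda e^u\). Then

\[
\Gamma^21_P=2w\,e^{2u}\mu,\qquad \Gamma T=2w\,e^u\nu, \tag{8}
\]

and these two measures give the same integral to every affine function.

Take the spread terms \(2^{-m}\Gamma\chi_\eta\) for \(\eta\in\mathbb F_2^m\), and the point terms \(-\Gamma(t)\delta_t\) for \(t\in D\setminus P\). There are \(r=r_d+2^m-|P|\) terms, and by (3) their sum is \(G=\Gamma1_P\). Thus \(T-G\) is supported on \(P\).

Now multiply the spread terms by \(e^{v_\eta}\), and perturb the point terms arbitrarily. Write the new sum as \(G+G'+G''+\cdots\), ordered by degree in the perturbation. To second order, a point term affects only words within distance two of its center, and so it does not affect \(P\). By (5),
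\[
G'=\Gamma V^0\quad\text{and}\quad G''=\tfrac12\Gamma\sum_\xi(V^\xi)^2\qquad\text{on }P.
\]
Hence \(\langle T-G,G'\rangle=0\) by (8), and the point is stationary.

Let \(M\) be the union of the balls around \(D\setminus P\). The quadratic part of \(E\) is

\[
\|G'\|^2-2\langle T-G,G''\rangle=\sum_{x\in M}G'(x)^2+2w\sum_\xi \widetilde Q_\xi(V^\xi), \tag{9}
\]

where

\[
\widetilde Q_\xi(v)=\frac1{2w}\sum_{x\notin M,\ Hx=\xi}\Gamma(x)^2v(x)^2+\mathbb E_\mu[e^{2u}v^2]-\mathbb E_\nu[e^uv^2]. \tag{10}
\]

If \(\xi=h_j\) with \(0\le j\le d\), the sum in (10) runs over \(P+e_j\). Then \(\widetilde Q_\xi\) differs negligibly from \(Q_j\), and is positive definite by Lemma 6.

For any other \(\xi\), the sum runs over a whole coset. Let \(\pi\) be the product probability measure proportional to \(\Lambda^2\). It has \(|\mathbb E_\pi\sigma_i|=15/17+o(1)\), so \(\mathbb E_\pi v^2\ge c'\|v\|^2/d\) for an absolute \(c'>0\). Also \(\sum_x\Lambda(x)^2=\prod_i(1+\lambda_i^2)\ge2^d\). By (6), the first term of (10) is at least \(c'2^{d-m}\|v\|^2/(2dZ)\). This exceeds \(\mathbb E_\nu[e^uv^2]\le2(d+1)\|v\|^2\), so \(\widetilde Q_\xi\) is again positive definite.

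Thus (9) is nonnegative, and it vanishes only if all \(v_\eta=0\) and \(G'=0\) on \(M\). The balls are disjoint, so the perturbations of the point terms then vanish too. The Hessian is therefore positive definite.

Since \(Q_0>0\), no nonzero affine function vanishes on \(P\) or on any translate of it. So \(G'=0\) alone forces every \(V^\xi=0\), and then the whole perturbation is zero. The point is therefore regular.

Finally, stationarity gives \(E=\|T\|^2-\|G\|^2\), and \(\|G\|^2=(4+o(1))/Z\) by (8). Dividing by \(\|T\|^2\ge1\) completes the proof. ∎

By the implicit function theorem, this minimum persists for all nearby targets, and also when a sufficiently small regularization term proportional to \(\sum_l\|X_l\|^2\) is added to \(E\).

## 4. Analysis with General \(T\)

Every target (2) with nonzero angles and \(z\neq0\) can be taken to an orthogonal one by a change of basis in each direction. Such a change can distort the norm by an exponential factor or more. We therefore build a trap whose walls are high enough, relative to its floor, to survive the distortion.

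In subsection 4.1 we construct a decomposition that misses an orthogonal target by a tiny amount \(\varepsilon\). In subsection 4.2 we show that its cancellations carry out a computation by repeated squaring. In subsection 4.3 we show that it is rigid transverse to the scalings that fix the target. In subsection 4.4 we show that the error grows along those scalings. Subsection 4.5 combines the two estimates.

### 4.1. The Construction

We write \(X\lesssim Y\) if \(|X|\le e^{Cd}Y\) for an absolute constant \(C\). For an affine function, this is a bound on its coefficients. Only finitely many such constants occur, and none depends on the integer \(L\) below. Fix an absolute constant \(C_0\) that is large compared with all of them.

Let \(\exp(-2^{d/4000})\le\tau\le1/2\). Let \(L\) be the least integer for which \(K=2^{2^{L-1}/100}\) is at least \(\tau^{-C_0d}\), and set

\[
\gamma=2^{-2^{L-1}}=K^{-100},\qquad \varepsilon=\gamma^2,\qquad N=8L+4.
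\]

For large \(d\) we have \(\log_2d\le L\le d/3000\) and \(K\le\tau^{-2C_0d}\). Moreover, \(X\lesssim Y\) implies \(|X|\le KY/2\).

**Blocks.** Choose three disjoint sets of directions \(J_1,J_2,J_3\). Each is a union of disjoint pairs of three kinds:

- for each unit vector of \(\mathbb F_2^m\), three pairs from Lemma 4 with that sum;
- for each of \(2N\) *switches*, three pairs assigned to that switch;
- two *input pairs*.

Together the blocks contain \(288L+O(\log d)\le d/10\) directions. Each switch is the function \(\prod\sigma_i\), where \(i\) runs over the first members of its nine pairs.

We call pairs of the first two kinds *balancing pairs*. A word \(c\) is *\(b\)-balanced* if it has exactly one 1 in each balancing pair of \(J_b\). In that case, let \(\Omega_b(c)\) be the set of words obtained from \(c\) by swapping the entries within any of these pairs.

**Lemma 8.** *Let \(c\) be \(b\)-balanced. Prescribe the value of \(Ht\) and of every switch, and let \(\Omega'\) be the set of \(t\in\Omega_b(c)\) with these values. Then \(\Omega'\) is nonempty, and \(|v(c)|\le d\max_{\Omega'}|v|\) for every affine \(v\).*

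*Proof.* Record the swaps by \(y\in\mathbb F_2^n\), where \(n<d\) is the number of balancing pairs in \(J_b\). The conditions are \(m+2N\) linear equations in \(y\).

Every nontrivial combination of these equations involves at least three variables. If it uses a row of \(H\), it involves the three pairs for the corresponding unit vector. Otherwise it involves the three pairs of a switch that it uses. Hence the system is solvable, and the \(y_i\) are uniform and pairwise independent on its solution set.

On \(\Omega_b(c)\) we can write \(v=\alpha_0+\sum_i\alpha_i(-1)^{y_i}\). The mean of \(v^2\) on \(\Omega'\) is then \(\sum_{i=0}^n\alpha_i^2\), and the Cauchy–Schwarz inequality gives the bound. ∎

**Profiles.** Let \(p_l=1-2^{-2^l}\) and \(q_l=1+2^{-2^l}\), so that

\[
p_0=\tfrac12,\qquad p_l+q_l=2,\qquad p_lq_l=p_{l+1},\qquad 1-p_L=\varepsilon. \tag{11}
\]

The *profiles* are the following \(N\) positive separable functions:

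- the constants \(I=1\), \(p'=1/2\), \(p_0,\dots,p_L\), and \(q_0,\dots,q_{L-1}\), where \(p'\) and \(p_0\) count as different profiles;
- the *multipliers* \(p_l^{x_i}q_l^{x_{i'}}\), for \(0\le l<L\) and each of the six input pairs \((i,i')\);
- the function \(B(x)=2^{|x|-d'-1}\), where \(d'=\lfloor d/4\rfloor\).

Every profile is constant on \(\Omega_b(c)+e_j\) whenever \(j\notin J_b\). Here and below, this condition allows \(j=0\).

Assign two switches \(\psi_A^+\) and \(\psi_A^-\) to each profile \(A\), and put

\[
f=\sum_As_AA,\qquad s_A=\tfrac12(\psi_A^++\psi_A^-)\in\{0,\pm1\}.
\]

Every value of a profile lies in \(\gamma\mathbb Z\), except for the value \(p_L=1-\varepsilon\), which only seven profiles take. So at each word either \(|f|\le7\varepsilon\) or \(|f|\ge\gamma/2\).

All switches equal \(1\) at \(\mathbf 0\) and \(-1\) at \(\mathbf 1\). Thus \(|f(\mathbf 0)|\) and \(|f(\mathbf 1)|\) lie in \([1,2^d]\). Define

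\[
T_0=f(\mathbf 0)\delta_{\mathbf 0}+f(\mathbf 1)\delta_{\mathbf 1},\qquad P=\{t\in D:|f(t)|\le7\varepsilon\}.
\]

**Terms.** Let \(\theta^0\) consist of the spread terms \(2^{-m-1}A\psi_A^\pm\chi_\eta\), and the point terms \(-f(t)\delta_t\) for \(t\in D\setminus(P\cup\{\mathbf 0,\mathbf 1\})\). Every term has norm at least \(\gamma/2\), and \(\|\theta^0\|\lesssim1\). By (3),

\[
G(\theta^0)=T_0+f1_P,\qquad \|f1_P\|\lesssim\varepsilon. \tag{12}
\]

To count the terms we use the Littlewood–Offord inequality of Erdős [6]. It states that a sum of \(n\) independent random signs, with coefficients at least \(1/4\), falls in a given interval of length less than \(1/2\) with probability \(O(n^{-1/2})\).

The words with \(|t|<d/3\) number \(o(r_d)\). At any other \(t\in P\), the value \(B(t)\) is exponentially large, so \(s_B=0\) and \(|\sum_{A\ne B}s_AA|\le7\varepsilon\). Fixing the twelve input coordinates fixes every profile other than \(B\). On the corresponding affine subspace of \(D\), the switches take all sign patterns by Lemma 8, and by linearity they take them equally often. Hence \(|P|=O(N^{-1/2})r_d+o(r_d)\), and

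\[
r=r_d-|P|-2+2^{m+1}N=(1+o(1))r_d, \tag{13}
\]

uniformly in \(\tau\).

### 4.2. Linearized Relations

Let \(\dot\theta\) be a tangent vector at \(\theta^0\), and let \(\dot G\) be the sum of its components. Apply (4) to the spread terms with a given \(A\) and sign, and call the resulting affine functions \(V_{A,\pm}^\xi\). For \(0\le j\le d\), set

\[
v_{A,\pm}^j=\psi_A^\pm(e_j)\,V_{A,\pm}^{h_j},\qquad v_A^j=\tfrac12(v_{A,+}^j+v_{A,-}^j).
\]

No point term contributes to \(\dot G\) on the ball around a word of \(P\). So by (5),

\[
\dot G(t+e_j)=\tfrac12\sum_{A,\pm}\psi_A^\pm(t)\,(Av_{A,\pm}^j)(t+e_j)\qquad\text{for }t\in P. \tag{14}
\]

**Lemma 9.** *Let \(c\) be \(b\)-balanced and \(j\notin J_b\). Suppose \(|\dot G(t+e_j)|\le\Delta\) for all \(t\in D\) that have \(f(t)=0\) and agree with \(c\) outside \(J_b\). Then, at the word \(c+e_j\):*

*(a) \(v_{A,+}^j-v_{A,-}^j\lesssim\Delta\) for every profile \(A\);*

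*(b) \(\big|\sum_As_AAv_A^j\big|\le d\Delta\) for all numbers \(s_A\in\{0,\pm1\}\) with \(\sum_As_AA(c)=0\);*

*(c) \(v_A^j-v_I^j\lesssim\Delta\) for every constant profile \(A\).*

*Proof.* Let \(s\) be as in (b), and choose signs \(\omega_A^\pm\) with \(\omega_A^++\omega_A^-=2s_A\). The words \(t\in\Omega_b(c)\cap D\) whose switches equal \(\omega\) have \(f(t)=0\). On them, the right side of (14) is an affine function of \(t\). Lemma 8 gives
\[
\Big|\tfrac12\sum_{A,\pm}\omega_A^\pm(Av_{A,\pm}^j)(c+e_j)\Big|\le d\Delta.
\]
Averaging over the choices of \(\omega\) gives (b). Taking \(s=0\) and averaging against \(\omega_A^+\) gives (a), since \(A\ge2^{-d}\).

For (c), let \(c'\) range over the 16 words obtained from \(c\) by changing the input coordinates in \(J_b\). Part (b) applies at each of them. Put \(w_A(c')=(v_A^j-v_I^j)(c'+e_j)\), which is affine on this four-dimensional cube. The constants and the multipliers of \(J_b\) are unchanged by the shift \(e_j\). So each relation \(\sum s_AA(c')=0\) among them gives
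\[
\Big|\sum s_AA(c')w_A(c')\Big|\le d\Delta.
\]
All these profiles take values in \([1/2,3/2]\), and \(w_I=0\).

The relations \(p_0=p'\) and \(p_0+p'=I\) bound \(w_{p_0}\) and \(w_{p'}\) by \(2d\Delta\). Given a bound on \(w_{p_l}\), we obtain one on \(w_{p_{l+1}}\) in four steps.

1. The relation \(p_l+q_l=I+p_0+p'\) bounds \(w_{q_l}\). When \(l=0\), cancel \(p_0\) first.
2. A multiplier \(A\) of index \(l\) equals \(I\), \(p_l\), or \(q_l\) where its input pair is \(00\), \(10\), or \(01\). This bounds \(w_A\) at those words. Since \(w_A\) is affine, it is also bounded where the pair is \(11\).
3. There \(A=p_{l+1}\) by (11). So \(w_{p_{l+1}}\) is bounded wherever either input pair is \(11\).
4. An affine function of the two pairs satisfies \(w(y,y')=w(y,11)+w(11,y')-w(11,11)\). So \(w_{p_{l+1}}\) is bounded on the whole cube.

Each round multiplies the bound by an absolute constant, and there are \(L\le d\) rounds. ∎

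### 4.3. Rigidity Transverse to the Scalings

For \(u\in\mathbb R^d\) with \(\sum_iu_i=0\), let \(\ell_u(x)=\sum_iu_ix_i\). Multiplication by \(e^{\ell_u}\) preserves \(\mathcal S\) and fixes \(T_0\). We let it act on \(\mathcal S^r\) term by term. From now on, \(u\) and \(u'\) always denote vectors with sum zero.

**Lemma 10.** *For every tangent vector \(\dot\theta\) at \(\theta^0\), there is a \(u\) with \(\|u\|\lesssim\|\dot\theta\|\) and*
\[
\|\dot\theta-\ell_u\theta^0\|\lesssim\|\dot G\|+\varepsilon\|\dot\theta\|.
\]

*Proof.* Let \(W\) consist of the balls around the words \(t\in D\) with \(f(t)=0\), together with the words that lie in no ball around \(D\). Put \(\Delta=\max_W|\dot G|\).

Given \(j\), call \(c\) a *test word* if \(|c|\in\{d',d'+1\}\) and \(c\) is \(b\)-balanced for some block with \(j\notin J_b\). For each direction \(i\), one of the three blocks contains neither \(i\) nor \(j\). Hence there are test words \(c\) and \(c+e_i\), and if \(j\notin\{0,i\}\) we may also prescribe \(c_j\). In particular, an affine function that is \(\lesssim\Delta\) at \(c+e_j\) for all test words \(c\) has coefficients \(\lesssim\Delta\). So parts (a) and (c) of Lemma 9 hold as bounds on coefficients.

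*Step 1: \(v_I^j\) nearly depends on \(x_j\) alone.* Let \(j\ge1\). At a test word \(c\), the profile \(B\) equals \(p_0\) or \(I\), and \(B(c+e_j)=2^{\sigma_j(c)}B(c)\). Lemma 9 gives
\[
2^{\sigma_j(c)}v_B^j(c+e_j)-v_I^j(c+e_j)\lesssim\Delta.
\]
For \(i\ne j\), let \(\partial_i\) extract the coefficient of \(x_i\). Comparing \(c\) with \(c+e_i\), for both values of \(c_j\), we get
\[
2\,\partial_iv_B^j-\partial_iv_I^j\lesssim\Delta\qquad\text{and}\qquad\tfrac12\,\partial_iv_B^j-\partial_iv_I^j\lesssim\Delta.
\]
Thus \(\partial_iv_I^j\lesssim\Delta\). So there is a function \(a_j\) of \(x_j\) alone with \(v_I^j-a_j\lesssim\Delta\). Also set \(a_0=v_I^0\).

*Step 2: removing a change of basis.* Define the operator
\[
(\mathcal AX)(x)=a_0(x)X(x)+\sum_{j=1}^da_j(x_j)X(x+e_j).
\]
It is a sum of operators that each act in one direction, so \(\mathcal A\theta^0\) is a tangent vector. For a spread term \(X=2^{-m-1}\psi_I^\pm\chi_\eta\) we have
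\[
\mathcal AX=X\Big(a_0+\sum_{j=1}^d\psi_I^\pm(e_j)(-1)^{\eta\cdot h_j}a_j\Big).
\]
So the function \(v_I^j\) associated with \(\mathcal A\theta^0\) is exactly \(a_j\), for \(0\le j\le d\).

By (12), \(G(\theta^0)\) vanishes within distance one of \(W\), so \(\mathcal AG(\theta^0)\) vanishes on \(W\). We may therefore apply Lemma 9 to \(\dot\theta-\mathcal A\theta^0\) with the same \(\Delta\). For this vector \(v_I^j\lesssim\Delta\), and hence \(v_A^j\lesssim\Delta\) for every constant profile. At a test word, every other profile has the same value as one of the constant profiles. Parts (b) and (a) of Lemma 9 then give \(v_{A,\pm}^j\lesssim\Delta\) for all \(A\) and \(j\).

If \(\xi\notin\{h_0,\dots,h_d\}\), the whole coset \(\{Hx=\xi\}\) lies in \(W\). On it, the components of \(\dot\theta-\mathcal A\theta^0\) sum to \(\frac12\sum_{A,\pm}\psi_A^\pm AV_{A,\pm}^\xi\). Apply Lemma 8 for every sign pattern of the switches, and average against one sign. This gives \(V_{A,\pm}^\xi\lesssim\Delta\) at every balanced word, and so for the coefficients. Inverting (4), we conclude that all spread components of \(\dot\theta-\mathcal A\theta^0\) are \(\lesssim\Delta\le\|\dot G\|\).

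*Step 3: the change of basis nearly fixes \(T_0\).* No point term contributes on the balls around \(\mathbf 0\) and \(\mathbf 1\). Also \(\mathcal AG(\theta^0)=\mathcal AT_0\) on those balls. By Step 2, \(\mathcal AT_0\lesssim\|\dot G\|\) there. Its values at \(\mathbf 0\), \(\mathbf 1\), \(e_j\), and \(\mathbf 1+e_j\) are
\[
a_0(\mathbf 0)f(\mathbf 0),\qquad a_0(\mathbf 1)f(\mathbf 1),\qquad a_j(1)f(\mathbf 0),\qquad a_j(0)f(\mathbf 1).
\]
So \(a_j\lesssim\|\dot G\|\) for \(j\ge1\), and \(a_0-\ell_u\lesssim\|\dot G\|\) for some \(u\) with sum zero.

The spread components of \(\dot\theta-\ell_u\theta^0\) are therefore \(\lesssim\|\dot G\|\). Since \(\|\dot G\|\lesssim\|\dot\theta\|\), this also gives \(\|u\|\lesssim\|\dot\theta\|\). The sum of all the components is \(\dot G-\ell_uf1_P\), which is \(\lesssim\|\dot G\|+\varepsilon\|\dot\theta\|\). The point components have disjoint supports, so they obey the same bound. ∎

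### 4.4. Growth Along the Scalings

The next lemma shows that a small perturbation cannot remove the error \(\varepsilon\). Whatever scaling is chosen, some error remains at a word that the scaling amplifies.

**Lemma 11.** *If \(\|\dot\theta\|\le\gamma\), then for every \(u\) there is a word \(x\) with*
\[
\ell_u(x)\ge\|u\|_1/6\qquad\text{and}\qquad\varepsilon\lesssim|(f1_P+\dot G)(x)|.
\]

*Proof.* Choose \(b\) with \(\sum_{i\in J_b}|u_i|\le\|u\|_1/3\). Let \(F\) be the set of words that are arbitrary in \(J_b\) and, for \(i\notin J_b\), have \(x_i=1\) exactly when \(u_i>0\). Since \(\sum_iu_i=0\), every \(x\in F\) satisfies
\[
\ell_u(x)=\tfrac12\sum_iu_i(2x_i-1)\ge\tfrac12\big(\tfrac23-\tfrac13\big)\|u\|_1.
\]

Put \(\Delta=\max_F|f1_P+\dot G|\), and take a \(b\)-balanced \(c\in F\). Lemma 9(c) gives \(v_{p_L}^0(c)-v_I^0(c)\lesssim\Delta\).

Now consider the words in \(\Omega_b(c)\cap D\) with \(s_I=1\), \(s_{p_L}=-1\), and all other \(s_A=0\). They have \(f=\varepsilon\), so they lie in \(P\). Using (14) and Lemma 8, and averaging over the switches as in Lemma 9(b), we get
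\[
|\varepsilon+v_I^0(c)-p_Lv_{p_L}^0(c)|\le d\Delta.
\]
Together the two estimates give \(\varepsilon(1+v_I^0(c))\lesssim\Delta\). Since \(v_I^0(c)\lesssim\|\dot\theta\|\le\gamma\), we have \(|v_I^0(c)|\le1/2\). ∎

### 4.5. Existence of Traps

**Theorem 12.** *There are absolute constants \(d_0\) and \(C\) such that the following holds. Let \(d\ge d_0\) and \(\exp(-2^{d/4000})\le\tau\le1/2\). Then there is an \(r\), depending only on \(d\) and \(\tau\), such that every target (2) with \(|z|\ge\tau\) and all \(\phi_i\ge\tau\) has a trap \(\mathcal K\subset\mathcal S^r\) with*
\[
\tau^{Cd}\le\min_{\mathcal K}E\le\tau^d.
\]
*Moreover, \(r=(1+o(1))r_d\) as \(d\to\infty\), uniformly in \(\tau\).*

*Proof.* Take \(r\) from (13). Let \(g_i\) be the matrix with columns \((1,0)\) and \((\cos\phi_i,\sin\phi_i)\). Then \(\|g_i\|\le2\) and \(\|g_i^{-1}\|\le4/\tau\). Rescale the two columns of \(g_1\) so that \(g=\bigotimes_ig_i\) takes \(T_0\) to \(T\). The norms of \(g\) and \(g^{-1}\) are then \(\tau^{-O(d)}\), and so at most \(K\) by the choice of \(C_0\). Since \(g\) acts as a homeomorphism of \(\mathcal S^r\), it suffices to find a trap for \(\|gR(\theta)\|^2\), where \(R(\theta)=G(\theta)-T_0\).

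Set \(\rho=K^{40}\varepsilon\) and

\[
\mathcal N=\big\{e^{\ell_u}\theta:\ \theta\in\mathcal S^r,\ \|\theta-\theta^0\|\le\rho,\ e^{\|u\|_1}\le K^{30}\big\}.
\]

This is a compact subset of \(\mathcal S^r\), because \(\rho<\gamma/4\) and every term of \(\theta^0\) has norm at least \(\gamma/2\). Let \(\mathcal K_0\) be the subset of \(\mathcal N\) where \(\|gR\|\le K^2\varepsilon\). By (12), \(\theta^0\) satisfies this inequality strictly. We must show that the error is positive on \(\mathcal K_0\), and that \(\mathcal K_0\) lies in the interior of \(\mathcal N\).

Let \(e^{\ell_u}\theta\in\mathcal K_0\), with \(u\) and \(\theta\) as in the definition of \(\mathcal N\). Let \(\dot\theta\) be the tangential component of \(\theta-\theta^0\). By Lemma 3,

\[
\|\theta-\theta^0-\dot\theta\|+\|R(\theta)-f1_P-\dot G\|\lesssim\rho^2/\gamma=K^{-20}\varepsilon. \tag{15}
\]

Since \(e^{\ell_u}\) fixes \(T_0\), we have \(R(e^{\ell_u}\theta)=e^{\ell_u}R(\theta)\). Lemma 11 and (15) now give

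\[
e^{\|u\|_1/6}\,\varepsilon/K\le\|e^{\ell_u}R(\theta)\|\le K^3\varepsilon. \tag{16}
\]

In particular, \(\|gR\|\ge\varepsilon/K^2\) on \(\mathcal K_0\).

From (16) we also get \(e^{\|u\|_1}\le K^{24}\), and hence \(\|R(\theta)\|\le K^{27}\varepsilon\). By (12) and (15), \(\|\dot G\|\lesssim K^{27}\varepsilon\). Lemma 10 then supplies a \(u'\) with
\[
\|u'\|\lesssim\rho\qquad\text{and}\qquad\|\dot\theta-\ell_{u'}\theta^0\|\lesssim K^{27}\varepsilon.
\]
Put \(\theta'=e^{-\ell_{u'}}\theta\). Expanding the exponential and using (15) gives
\[
\|\theta'-\theta^0\|\lesssim K^{27}\varepsilon+\rho^2/\gamma,
\]
so \(\|\theta'-\theta^0\|<\rho\). Our point equals \(e^{\ell_{u+u'}}\theta'\), and \(e^{\|u+u'\|_1}\le K^{30}\). Multiplication by \(e^{\ell_{u+u'}}\) is a homeomorphism, and it takes a neighborhood of \(\theta'\) into \(\mathcal N\). The point is therefore interior to \(\mathcal N\).

Thus \(\mathcal K=g\mathcal K_0\) is a trap. Since \(\varepsilon=K^{-200}\), we have \(K^{-404}\le E\le K^{-396}\) on it. The stated bounds follow from \(\tau^{-C_0d}\le K\le\tau^{-2C_0d}\). ∎

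**Remark 13.** The codes in subsection 2.3 are Hamming codes or shortenings of them, and (3) is the usual Fourier expansion of the indicator of a linear code (see e.g. [7]). The factor of about two that is lost when \(d+1\) is not a power of two comes only from the size of \(D\).
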